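# The Exact Cost of Wrong Samples in Learning Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider learning the means and covariances of $m$ normal classes in $R^N$ from $n$ samples per label. Up to a proportion $\epsilon$ of each training set belongs to the other classes, and the mislabeling probabilities are unknown. No separation, boundedness or conditioning of the classes is assumed. The minimax error of the means is shown to be of order
$$\sqrt{(N+\log m)/n}+\epsilon\,(n\epsilon^2)^{-1/(4m)}.$$
For the covariances, $4m$ is replaced by $2m$. If $\epsilon$ is bounded away from $1/2$, the upper and lower bounds agree up to constants independent of $m$, $N$, $n$ and $\epsilon$. Exact rates are also found for classes with a common covariance. Every procedure that treats the labels separately, as guard-zone algorithms do, pays an additional factor of the dimension in the sample size needed to reduce the second term.

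## 1. INTRODUCTION

Pal and Pal [1] showed that mislabeled samples drive the usual recursive estimates of class parameters to false limits. In [2] they proposed discarding the samples that fall outside a guard zone, and gave conditions under which this reduces the bias. They also observed that the true values can be recovered by a matrix inversion, but left aside the estimation of the mislabeling probabilities in that matrix. It is therefore natural to ask how well the true values can be learned, by any remedy, when these probabilities are unknown.

If the wrong samples are treated as arbitrary outliers, the best error is of order $\sqrt{N/n}+\epsilon$ [3], which does not tend to zero. Their origin in the other classes has been exploited for likelihood methods [4], for identifiability [5], and for $\sqrt n$-consistency at a fixed configuration [6]. These results give no rate valid uniformly as the classes overlap.

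Uniform rates have been studied mainly without labels. For location mixtures on the line the rate is $n^{-1/(4m-2)}$ [7], and it is $n^{-1/(4m)}$ for normal components with a common unknown variance [8]. In $R^N$, with known covariance, a term $(N/n)^{1/4}$ appears [9]. For unequal variances, polynomial rates were obtained in [10, 11], and the sharp rate for two components in [12]. Logarithmic rates hold when the wrong samples are arbitrary translates of one normal law [13, 14]. The exponent in the simplest of our three cases, that of known covariance, has a precedent in multi-illumination super-resolution [15].

The present work determines the minimax rate in the mislabeling model of [2] for normal classes with unrestricted means and covariances, for every $m$ and $N$. The main tool is an inequality limiting the cancellation in a sum of normal densities (Lemma 3). It rests on the count of sign changes used by Kalai, Moitra and Valiant [10]. A perturbation argument converts that count into the exact exponent, with constants uniform in $m$.

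## 2. THE UNMIXING ALGORITHM

Let there be $m\ge2$ classes. We assume:

(A1) Class $j$ has the law $P_j=\mathcal N(\mu_j,\Sigma_j)$ on $R^N$, with $\Sigma_j$ positive definite.

(A2) For each label $k$, there are $n$ samples with a common law $Q_k$. All samples are independent.

Three cases will be treated, each with its own exponent $K$.

| Case | Covariances | $K$ |
|---|---|---|
| (a) | equal and known | $m$ |
| (b) | equal and unknown | $m+1$ |
| (c) | unrestricted | $2m$ |

A *system* consists of normal laws $P_1,\dots,P_m$, belonging to the case considered, and a row-stochastic matrix $\mathbf E=((\epsilon_{kj}))$. Its *label laws* are $\sum_j\epsilon_{kj}P_j$. Its *noise level* is $\max_k(1-\epsilon_{kk})$.

A *slab* with normal $u$ is a set $\{x:u^Tx\in I\}$, where $I$ is an interval, possibly unbounded. For a signed measure $\nu$, let $\|\nu\|_*$ be the supremum of $|\nu(S)|$ over all slabs $S$. For $G=\mathcal N(\mu,\Sigma)$, write $G^\circ=\mathcal N(0,2\Sigma)$.

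Fix a confidence parameter $s\ge1$ and a large absolute constant $C_0$, and put
$$\eta=C_0\sqrt{\frac{\min(N,m^2)+\log m+s}{n}}.$$
Divide each training set into three parts of size $\lfloor n/3\rfloor$.

*Step 1.* Let $\hat Q_k$ be the empirical law of the first part of set $k$. Let $\hat Q_{kl}$ be the empirical law of the termwise differences between the first part of set $k$ and the second part of set $l$. Put
$$\mathcal L_1=\operatorname{span}\{\hat Q_k\},\qquad \mathcal L_2=\operatorname{span}\{\hat Q_{kl}\}.$$

*Step 2.* For $i=1,2$, choose a family $\mathcal S_i$ of at most $9^{m^2}$ slabs such that
$$\|\nu\|_*\le2\max_{S\in\mathcal S_i}|\nu(S)|\qquad\text{for all }\nu\in\mathcal L_i.\tag{1}$$
To do so, take a $1/4$-net of the unit sphere of $\mathcal L_i$. For each member $\nu$ of the net, take a slab with $|\nu(S)|\ge3/4$.

*Step 3.* For each chosen slab $S$, project the third parts on its normal. Consider the univariate systems whose label laws are all within $\eta$ of the projected empirical laws in $\|\cdot\|_*$. Select one whose noise level is within $\eta$ of the infimum. Its $j$th class gives plug-in estimates $\hat p_j(S)$ of $P_j(S)$ and $\hat p^\circ_j(S)$ of $P_j^\circ(S)$.

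*Step 4.* Let $\mathcal G_j$ be the set of normal laws $G$ with $\|G-\hat Q_j\|_*\le1/2$. Minimize each of the following over $\mathcal G_j$, to within $\eta$:
$$\operatorname{dist}_*(G,\mathcal L_1)+\max_{S\in\mathcal S_1}|G(S)-\hat p_j(S)|,\tag{2a}$$
$$\operatorname{dist}_*(G^\circ,\mathcal L_2)+\max_{S\in\mathcal S_2}|G^\circ(S)-\hat p_j^\circ(S)|.\tag{2b}$$
Take $\hat\mu_j$ from the first minimizer and $\hat\Sigma_j$ from the second.

If a step has no feasible choice, the output is arbitrary. The algorithm does not use the true noise level.

## 3. A MODEL FOR THE WRONG LABELS

We adopt the model of [2], which goes back to [16]. Class $j$ has prior probability $\pi_j$ and receives label $k$ with probability $\alpha_{kj}$.

(A3) Given the true class, the label is independent of the feature vector.

Bayes' rule then gives
$$Q_k=\sum_j\epsilon_{kj}P_j,\qquad \epsilon_{kj}=\pi_j\alpha_{kj}\Big/\sum_i\pi_i\alpha_{ki}.$$
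Thus the data come from a system.

(A4) Its noise level is at most $\epsilon$, where $0<\epsilon\le\epsilon_0<1/2$.

Unless otherwise indicated, $c$ and $C$ denote positive constants depending only on $\epsilon_0$. In the maximum absolute row-sum norm, $\|\mathbf I-\mathbf E\|_\infty\le2\epsilon$, so
$$\|\mathbf E^{-1}\|_\infty\le(1-2\epsilon)^{-1}.\tag{3}$$

Errors are measured in the affine-invariant way,
$$e_1=\max_j|\Sigma_j^{-1/2}(\hat\mu_j-\mu_j)|,\qquad e_2=\max_j\|\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}-\mathbf I\|,$$
where the matrix norm is the spectral norm. The *minimax error* $R_i$ is the infimum of those $\delta$ for which some estimator has $\Pr(e_i>\delta)\le1/5$ under every system satisfying (A4).

We shall use an elementary comparison. For $P=\mathcal N(\mu,\Sigma)$ and $G=\mathcal N(\tilde\mu,\tilde\Sigma)$, let
$$d=|\Sigma^{-1/2}(\tilde\mu-\mu)|+\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-\mathbf I\|.$$
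Then
$$\|G-P\|_*\le Cd,\qquad\text{and}\qquad d\le C_\theta\|G-P\|_*\ \text{ if }\|G-P\|_*\le\theta<1.\tag{4}$$
By projection, it suffices to check this for $N=1$ and $P$ standard. There the distance is comparable to $d$ near $P$, is positive elsewhere, and tends to 1 as $(\tilde\mu,\log\tilde\Sigma)$ tends to infinity.

## 4. RATE OF CONVERGENCE OF THE ESTIMATES

A finite signed measure on $R$ has *at most $K$ sign changes* if $R$ splits into at most $K+1$ intervals on each of which the measure has one sign. Single points count as intervals. Two known results will be needed.

**LEMMA 1** [17]. *Convolution with a normal density does not increase the number of sign changes.*

**LEMMA 2** [18]. *On a class of sets of VC dimension $v$, the empirical law of $n$ independent observations is uniformly within $C\sqrt{(v+s)/n}$ of their common law, with probability at least $1-e^{-s}$. Here $C$ is absolute.*

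Slabs in $R^N$ have VC dimension $O(N)$. Our results are as follows.

**THEOREM 1.** *Assume (A1)–(A4) and $n\ge C(N+\log m)$. In case (c),*
$$R_1\asymp\sqrt{\frac{N+\log m}{n}}+\epsilon\,(n\epsilon^2)^{-1/(4m)},\qquad R_2\asymp\sqrt{\frac{N+\log m}{n}}+\epsilon\,(n\epsilon^2)^{-1/(2m)},$$
*with constants depending only on $\epsilon_0$. In case (a) for $i=1$, and in case (b) for $i=1,2$,*
$$R_i\asymp\sqrt{N/n}+\epsilon\,(n\epsilon^2)^{-i/(2K)},$$
*with constants depending only on $\epsilon_0$ and $m$.*

The lower bounds are proved in Section 5. The upper bounds are the case $s=2$ of the next theorem.

**THEOREM 2.** *Assume (A1)–(A4) and $n\ge C(N+\log m+s)$. With probability at least $1-e^{-s}$, the unmixing algorithm satisfies, for $i=1,2$,*
$$e_i\le C\Psi_i,\qquad \Psi_i=\sqrt{\frac{N+\log m+s}{n}}+\epsilon\Big(\frac{s}{n\epsilon^2}\Big)^{i/(2K)}.$$

**THEOREM 3.** *In case (c), let $\hat\mu_1$ be any estimator using only the samples labeled 1. Under some system satisfying (A4), with probability at least $1/4$,*
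$$|\Sigma_1^{-1/2}(\hat\mu_1-\mu_1)|\ge c\,\epsilon\min\Big\{1,\Big(\frac{N}{n\epsilon^2}\Big)^{1/(4m)}\Big\}.$$

To prove Theorem 2, we regard normal densities as solutions of the heat equation observed at time 1. Let $\varphi_t$ be the $\mathcal N(0,t)$ density, with $\varphi_t=0$ for $t\le0$, and put $\varphi=\varphi_1$. A *source* with position $a$ and birth time $b<1$ is the function
$$\Gamma(x,t)=\varphi_{t-b}(x-a).$$

Let $F$ be a finite linear combination of sources. Its *order* is $k_0-1+2k_1$, where $k_0$ terms have the earliest birth time and $k_1$ terms are born later. A new point mass adds at most two sign changes. By Lemma 1, the order therefore bounds the number of sign changes of $F(\cdot,1)$. This is the count used in [10].

For the box $B=[-Lr,Lr]\times[r^2,2r^2]$, define
$$|F|_1=r^{-2}\iint_B|F|,\qquad |F|_2=\Big(r^{-1}\iint_BF^2\Big)^{1/2}.$$
Every source has $|\Gamma|_1\le1$. It also has $|\Gamma|_2\le1$, because $\int\varphi_t^2=(4\pi t)^{-1/2}$.

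**LEMMA 3.** *Let $L\ge1$ and $\zeta>0$. There is a constant $C_1=C_1(\zeta,L)$ such that, for every $K\ge1$, every $F$ of order at most $K$, and $0<r\le1/(2L)$,*
$$|F|_1\le\zeta|F|_2+(C_1/r)^K\int|F(x,1)|\,dx.$$

**LEMMA 4.** *Consider two univariate systems of the same case, with classes $\mathcal N(\mu_j,\sigma_j^2)$ and $\mathcal N(\tilde\mu_j,\tilde\sigma_j^2)$, and noise levels at most $\epsilon\le\epsilon_0$. Suppose corresponding label laws are within $\delta$ in $\|\cdot\|_*$, where $0<\delta\le\min(\epsilon,c)$. Then, for every $j$,*
$$\frac{|\tilde\mu_j-\mu_j|}{\sigma_j}\le C\epsilon\Big(\frac\delta\epsilon\Big)^{1/K},\qquad \Big|\frac{\tilde\sigma_j^2}{\sigma_j^2}-1\Big|\le C\epsilon\Big(\frac\delta\epsilon\Big)^{2/K}.$$

These lemmas are proved in Appendices A and B.

*Proof of Theorem 2.* Put $\eta_N=\sqrt{(N+\log m+s)/n}$. The following two events hold together with probability at least $1-e^{-s}$.

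i. All the $\hat Q_k$ and $\hat Q_{kl}$ are within $C\eta_N$ of their population laws.

ii. All the projected empirical laws in Step 3 are within $\eta$ of their population laws.

Both follow from Lemma 2 and a union bound. For (ii), use the class of all slabs if $N\le m^2$. Otherwise, condition on the first two parts and take a union bound over the at most $2\cdot9^{m^2}$ chosen normals.

Let $w$ be the $j$th row of $\mathbf E^{-1}$. Then $P_j=\sum_kw_kQ_k$. Likewise, $P_j^\circ$ is the combination of the population laws of the differences with coefficients $w_kw_l$. By (3) and (i),
$$\operatorname{dist}_*(P_j,\mathcal L_1)+\operatorname{dist}_*(P_j^\circ,\mathcal L_2)\le C\eta_N.$$

By (ii), the projected true system is feasible in Step 3. The selected system thus has noise level at most $\epsilon+\eta$, and its label laws are within $2\eta$ of the true ones. Apply Lemma 4 with $\delta=2\eta$ and noise bound $\epsilon+2\eta$, replacing $\epsilon_0$ by $(\epsilon_0+1/2)/2$. The standardized errors of the projected means ($i=1$) and variances ($i=2$) are at most
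$$C(\eta+\epsilon^{1-i/K}\eta^{i/K})\le C\Psi_i.$$
Here we used $\eta\le C\eta_N$, $\eta\le Cm\sqrt{s/n}$ and $m^{1/K}\le2$. By (4), criteria (2a) and (2b) at $G=P_j$ are at most $C\Psi_1$ and $C\Psi_2$, respectively.

Moreover, $\|\hat Q_j-P_j\|_*\le\epsilon_0+C\eta_N\le1/2-c$. Hence $P_j\in\mathcal G_j$, and every member of $\mathcal G_j$ is within $1-c$ of $P_j$.

Let $G$ be the minimizer of (2a). Let $\nu$ and $\tilde\nu$ be points of $\mathcal L_1$ nearest to $P_j$ and $G$. On each slab of $\mathcal S_1$, the difference $\nu-\tilde\nu$ is bounded by the sum of the two criterion values. So (1) gives $\|\nu-\tilde\nu\|_*\le C\Psi_1$, and therefore $\|G-P_j\|_*\le C\Psi_1$. Now (4) bounds $e_1$.

For the minimizer of (2b), the same argument gives $\|G^\circ-P_j^\circ\|_*\le C\Psi_2$. Since $\|G-P_j\|_*\le1-c$, the ratios of their projected variances lie in a fixed compact subset of $(0,\infty)$. Thus $\|G^\circ-P_j^\circ\|_*$ is also bounded away from 1, and (4) bounds $e_2$. ■

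REMARKS.

1. Taking $s=2\log n$, the Borel–Cantelli lemma shows that the estimates converge almost surely to the true values. This holds even when some classes coincide.

2. In case (c), the sample size per label needed to learn the means to accuracy $\delta\le c\epsilon$ is
$$\Theta\Big(\frac{N+\log m}{\delta^2}\Big)+\frac1{\epsilon^2}\,\Theta\Big(\frac\epsilon\delta\Big)^{4m}.$$
The second term is free of the dimension. By Theorem 3, it must be multiplied by $N$ for any procedure that learns each class from its own training set. This includes guard zones with any thresholds and distances computed from that set.

3. When $m\ge\log(n\epsilon^2)\ge0$, the second term of the rate in case (c) is of order $\epsilon$. Mislabeled normal samples are then as harmful as arbitrary outliers.

4. The algorithm is not recursive, and no bound on its running time is claimed.

## 5. LEAST FAVORABLE SYSTEMS

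We use moment matching by Gauss quadrature and Hermite expansions, as in [8]. The hidden direction in the proof of Theorem 3 follows [19]. For Le Cam's and Fano's inequalities, see [20].

Let $T_r$ send the law of $Y$ to that of $rY+\sqrt{1-r^2}\,Z$, where $Z$ is an independent standard normal variable. Extend it linearly to signed measures.

Suppose the moments of $\nu$ of orders $0,\dots,K-1$ vanish, and $\int e^{y^2/4}d|\nu|\le h$. For $r\le1/4$, the density $\Delta$ of $T_r\nu$ then satisfies
$$\|\Delta/\varphi\|_{L^4(\varphi)}\le2h(\sqrt3\,r)^K.\tag{5}$$
Indeed, let $H_i$ be the monic Hermite polynomials for the weight $\varphi$. Mehler's formula gives
$$\Delta/\varphi=\sum_{i\ge K}\frac{r^iH_i}{i!}\int H_i\,d\nu.$$
Now use $|H_i(y)|\le\sqrt{i!}\,e^{y^2/4}$ [21] and $\|H_i\|_{L^4(\varphi)}\le3^{i/2}\sqrt{i!}$ [22].

The square-root terms of Theorem 1 are the standard lower bounds for correctly labeled data. They follow by giving one of the $m$ classes the mean $\delta u$, or the covariance $\mathbf I+\delta uu^T$, with $u$ in a packing of the unit sphere. In case (b), all covariances are changed together. These terms dominate when $n\epsilon^2<1$. It remains to obtain the second terms when $n\epsilon^2\ge1$.

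### 5.1. UNRESTRICTED COVARIANCES

The polynomial $H_{m+1}$ has consecutive zeros satisfying $0\le z_1\le1<z_2<3$. For $m=2$ they are $0$ and $\sqrt3$. For $m\ge3$, use symmetry and apply Gauss quadrature to $x^2$ and $x^2(x^2-1)(9-x^2)$, whose integrals against $\varphi$ are 1 and 6.

Let $0<h\le1/100$. For $(y_1,y_2)$ in the square $|y_i-z_i|\le1/4$, put
$$q(x)=(x-y_1)(x-y_2),\qquad W(x)=\varphi(x)\int_0^he^{-tq(x)}dt.$$
Then $0<W\le2h\varphi$ and $qW=\varphi(1-e^{-hq})$.

The mean of $t$ under the weight $e^{-tq}$ on $[0,h]$ is at most $\min(h,1/q_+)$. Also $|q'|\le2\sqrt{q_+}+4$. Hence
$$|(\log(W/\varphi))'|\le2\sqrt h+4h<1/4.$$

Markov's theorem [23, Theorem 6.12.2] states that multiplying a weight by a positive increasing function moves each zero of its orthogonal polynomials to the right. Compare $W$ with $\varphi(x)e^{\pm x/4}$. Each zero of the orthogonal polynomial of degree $m+1$ for $W$ is then within $1/4$ of the corresponding zero of $H_{m+1}$.

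The two zeros corresponding to $z_1,z_2$ thus define a continuous map of the square into itself. By Brouwer's theorem, we may choose $y_1,y_2$ to be these zeros themselves.

Let $x_2,\dots,x_m$ be the remaining zeros and $\omega_j$ their Gauss weights. The measure
$$\lambda=\sum_{j=2}^m\omega_jq(x_j)\,\delta_{x_j}$$
is positive, because $y_1$ and $y_2$ are consecutive. The quadrature is exact to degree $2m+1$, so
$$\int p\,d\lambda=\int pqW=\int p\,\varphi(1-e^{-hq})\qquad(\deg p\le2m-1).$$
Consequently $M=\varphi e^{-hq}dx+\lambda$ is a probability measure with the standard normal moments up to order $2m-1$.

Gauss quadrature does not overestimate the integral of an even power, since the even derivatives of that power are nonnegative. Expanding $(1+x^2)e^{x^2/4}$ in powers and using $|q|\le C(1+x^2)$, we obtain
$$\int e^{x^2/4}d\lambda+\int e^{x^2/4}|q|W\le Ch.\tag{6}$$
Take $h=c\epsilon$, so that $\lambda(R)\le\epsilon$.

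In each of the following two systems, class $j\ge2$ is $\mathcal N(rx_j,1-r^2)$, and its training set contains no wrong samples.

i. Class 1 is $\mathcal N(0,1)$, and its training set contains no wrong samples.

ii. Label 1 has the law $T_rM$. The wrong samples have total weight $\lambda(R)$, and class 1 is
$$\mathcal N\Big(\frac{rh(y_1+y_2)}{1+2h},\ 1-\frac{2hr^2}{1+2h}\Big).$$

Since $y_1+y_2\ge1/2$, the means of class 1 differ by at least $c\epsilon r$. Its variances differ by at least $c\epsilon r^2$. Only the law of label 1 differs between the systems, and (5) and (6) give
$$\chi^2(T_rM,\varphi)\le Ch^2(3r^2)^{2m}.\tag{7}$$

Choose $r=\frac14\min\{1,(n\epsilon^2)^{-1/(4m)}\}$. If $h/\epsilon$ is a sufficiently small absolute constant, then $n\chi^2\le1/10$. Le Cam's inequality gives both lower bounds of case (c). For $N>1$, append independent standard normal coordinates.

*Proof of Theorem 3.* Place system (ii) along a unit vector $u$, with standard normal coordinates orthogonal to $u$. Let $u$ range over $e^{cN}$ vectors at mutual distances at least $1/2$. The means of class 1 are then $c\epsilon r$ apart.

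Choose $r=\frac14\min\{1,(N/(n\epsilon^2))^{1/(4m)}\}$. By (7), the samples labeled 1 have Kullback–Leibler divergence at most $C(h/\epsilon)^2N$ from $\mathcal N(0,\mathbf I)^{\otimes n}$. Fano's inequality proves the claim when $N$ exceeds an absolute constant. For smaller $N$, the preceding pair of systems suffices. ■

### 5.2. A COMMON COVARIANCE

Here constants may depend on $m$. Let $h\ge0$ be small, and put $\Pi(x)=\prod_{j=1}^m(x-j)$.

In case (a), put $v=0$ and $a_j(h)=j+h$. In case (b), put $v=h$ and let $a_j(h)$ be the zero near $j$ of the polynomial $x\mapsto\int\Pi\,d\mathcal N(x,h)$. This zero is smooth in $h$, with
$$a_1'(0)=-\Pi''(1)/(2\Pi'(1))\ne0.$$

Define a matrix $\mathbf A(h)$ by
$$\sum_jA_{kj}(h)\int p\,d\mathcal N(a_j(h),v)=p(k)\qquad(\deg p<m).$$
At $h=0$ this is a nonsingular Vandermonde system. So $\mathbf A(h)=\mathbf I+O(h)$, and its rows sum to 1. In case (b), the identity also holds for $p=\Pi$, since both sides vanish. In either case, it therefore holds for all degrees below $K$.

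Let $\mathbf E_0=(1-\epsilon/2)\mathbf I+(\epsilon/(2m))\mathbf 1\mathbf 1^T$. For $h=c\epsilon$, both $\mathbf E_0$ and $\mathbf E_0\mathbf A(h)$ are stochastic and have noise level at most $\epsilon$. Give them the classes $\mathcal N(j,1)$ and $\mathcal N(a_j(h),1+v)$, respectively.

Convolution with $\varphi$ preserves moment matching. Each difference $\nu$ of corresponding label laws thus has vanishing moments below order $K$. Smoothness in $h$ gives $\int e^{x^2/4}d|\nu|\le Ch$.

Now apply $T_r$. The classes become $\mathcal N(rj,1)$ and $\mathcal N(ra_j(h),1+r^2v)$. Each label density of the first system is at least $c\varphi(x)e^{-m|x|}$. By (5) and the Cauchy–Schwarz inequality, each $\chi^2$ divergence is at most $Ch^2r^{2K}$.

The means of class 1 differ by at least $chr$, and in case (b) the variances differ by $hr^2$. Taking $r=\frac14(n\epsilon^2)^{-1/(2K)}$ and applying Le Cam's inequality completes the proof of Theorem 1. ■

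## APPENDIX A: PROOF OF LEMMA 3

Constants here depend only on $\zeta$ and $L$. Put $\kappa=\min(1/2,\zeta^2/(2L))$. Let $\Omega\subset B$ be a set of measure $\kappa|B|$ on which $|F|$ is largest, and let $a=\inf_\Omega|F|$. The Cauchy–Schwarz inequality gives
$$|F|_1\le\zeta|F|_2+2Lra.$$
We may assume $a>0$, and it suffices to prove
$$ra\le(C/r)^K\int|F(x,1)|\,dx.\tag{A.1}$$

The times $t$ at which the slice $\Omega_t$ has length at least $\kappa Lr$ form a set of measure at least $\kappa r^2/2$. From this set choose $t_0<\dots<t_K$, avoiding birth times, with gaps at least $\kappa r^2/(8K)$.

*Perturbations that preserve signs.* Let $f_i$ be any measurable functions vanishing outside $\Omega_{t_i}$, with $|f_i|\le a/(2K+2)$. Define
$$U(\cdot,t)=F(\cdot,t)+\sum_{t_i\le t}f_i*\varphi_{t-t_i},$$
where the summand means $f_i$ when $t=t_i$. The sum is always bounded by $a/2$, whereas $|F|\ge a$ on $\Omega$. Hence adding $f_i$ at time $t_i$ changes the sign of $U$ nowhere.

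Between births and the times $t_i$, the function $U$ evolves by normal convolution. By Lemma 1 and the definition of order, $U(\cdot,1)$ has at most $K$ sign changes.

Also $U(\cdot,1)\ne0$. Indeed, $U(\cdot,t_K)\ne0$, normal convolution is injective, and point masses cannot cancel a nonzero density.

There is therefore a polynomial $p$ of degree at most $K$, with the same signs as $U(\cdot,1)$, for which $\int U(x,1)p(x)\varphi(x)\,dx>0$.

*Duality.* On polynomials of degree at most $K$, consider the functionals
$$p\mapsto\int(U-F)(x,1)\,p(x)\varphi(x)\,dx.$$
As the $f_i$ vary, they form a convex set in a finite-dimensional space. We have just shown that this set omits the functional $p\mapsto-\int F(x,1)p\varphi\,dx$. By separation, some nonzero $p$ satisfies
$$\Big|\int F(x,1)p\varphi\,dx\Big|\ge\frac a{2K+2}\sum_{i=0}^K\int_{\Omega_{t_i}}\big|(p\varphi)*\varphi_{1-t_i}\big|.\tag{A.2}$$

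*The right side of (A.2).* Write $p=\sum_{l\le K}\beta_lH_l$. Since $H_l\varphi=(-1)^l\varphi^{(l)}$,
$$((p\varphi)*\varphi_{1-t})(x)=\varphi_{2-t}(x)\,V(\tau x,\tau),\qquad \tau=\frac1{2-t},$$
where
$$V(\xi,\tau)=\sum_l\beta_l\tau^{l/2}H_l(\xi/\sqrt\tau).$$
The function $V$ is a polynomial, with $V_{\xi\xi}=-2V_\tau$ and $V(\cdot,1)=p$. Put $\tau_i=1/(2-t_i)$ and
$$S=\max_i\ \sup_{|x|\le Lr}|V(\tau_ix,\tau_i)|>0.$$

The Remez inequality [24] says that a polynomial $g$ of degree at most $K$ satisfies
$$\sup_I|g|\le(4|I|/|J|)^K\sup_J|g|$$
for every measurable subset $J$ of an interval $I$. Apply it on the part of $\Omega_{t_i}$ where $|V(\tau_ix,\tau_i)|$ is at most twice its average over that slice. This part contains at least half the slice. Since $\varphi_{2-t}\ge c$ on $B$, the right side of (A.2) is at least
$$c^KraS.\tag{A.3}$$

*The left side of (A.2).* The polynomial $V(0,\tau)$ has degree at most $K/2$ and is bounded by $S$ at the $\tau_i$. The polynomial $V_\xi(0,\tau)$ has degree at most $(K-1)/2$. It is bounded by $2KS/r$ at the $\tau_i$, by Bernstein's inequality $|g'(0)|\le(K/\ell)\sup_{[-\ell,\ell]}|g|$ [24].

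The $\tau_i$ lie in $[1/2,1]$ and have gaps at least $\delta=cr^2/K$. Suppose a polynomial of degree at most $d$ is bounded by 1 at $d+1$ of them. By Lagrange interpolation, its coefficients in powers of $\tau-1$ are bounded by
$$\sum_{i=0}^d\frac{2^d}{i!\,(d-i)!\,\delta^d}=\frac{(4/\delta)^d}{d!}\le e^K(C/r^2)^d.$$
Thus all such coefficients of $V(0,\tau)$ and $V_\xi(0,\tau)$ are bounded by $S(C/r)^K$. The equation $V_{\xi\xi}=-2V_\tau$ now gives
$$|p^{(2l)}(0)|+|p^{(2l+1)}(0)|\le2^l\,l!\,S(C/r)^K.$$

Insert this in the Taylor expansion of $p$, and use
$$x^{2l}e^{-x^2/2}\le2^ll!,\qquad |x|^{2l+1}\le x^{2l}+x^{2l+2},\qquad \frac{4^l(l!)^2}{(2l)!}\le2l+1.$$
Absorbing polynomial factors in $K$ into $C^K$, we obtain
$$\sup_x|p(x)\varphi(x)|\le S(C/r)^K.$$
Together with (A.2) and (A.3), this proves (A.1). ■

## APPENDIX B: PROOF OF LEMMA 4

Fix $j$ and standardize so that $\mu_j=0$ and $\sigma_j=1$. Write $a=\tilde\mu_j$, $b=1-\tilde\sigma_j^2$ and $\rho=(\delta/\epsilon)^{1/K}$. We must show that $|a|\le C\epsilon\rho$ and $|b|\le C\epsilon\rho^2$.

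In each system, the $j$th label law is $1-\epsilon$ times class $j$, plus $\epsilon$ times a probability measure. Hence
$$\|P_j-\tilde P_j\|_*\le\frac{\epsilon+\delta}{1-\epsilon}\le1-c.$$
By (4), $|a|+|b|\le C\epsilon$. This proves the lemma when $\rho$ exceeds any fixed constant. We may therefore assume that $\rho$ is sufficiently small.

*Unmixing.* Let $\Gamma_l$ and $\tilde\Gamma_l$ be the sources whose values at time 1 are the class densities. Put
$$g_l=\Gamma_l-\tilde\Gamma_l,\qquad D_k=\sum_l(\epsilon_{kl}\Gamma_l-\tilde\epsilon_{kl}\tilde\Gamma_l).$$
The function $D_k(\cdot,1)$ has at most $4m-2$ sign changes, so its $L^1$ norm is at most $4m\delta$. Define
$$F_l=\sum_k(\mathbf E^{-1})_{lk}D_k=\Gamma_l-\sum_i(\mathbf E^{-1}\tilde{\mathbf E})_{li}\tilde\Gamma_i.$$
In case (b), if the second system has the smaller variance, use $\tilde{\mathbf E}^{-1}$ in place of $\mathbf E^{-1}$. The single source is then always born no earlier than the other $m$ in that case.

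Each $F_l$ has $m+1$ terms, and its order is at most $K$ in all three cases. By (3), $\int|F_l(x,1)|\,dx\le Cm\delta$.

Since $\|\tilde{\mathbf E}-\mathbf E\|_\infty\le2\epsilon$, the coefficients of $F_l-g_l$ have absolute sum at most $C\epsilon$. Hence $|F_l|_2\le|g_l|_2+C\epsilon$, where $|g_l|_2\le2$. Finally, $D_j$ is a convex combination of the $F_l$, with weight at least $1-\epsilon$ on $F_j$.

Apply Lemma 3 to each $F_l$. This gives
$$|D_j|_1\le\zeta(|g_j|_2+C\epsilon)+Cm\epsilon\,(C_1\rho/r)^K.$$
Because $K\ge m$, there is a constant $A=A(\zeta,L,\epsilon_0)$ such that
$$|D_j|_1\le\zeta(|g_j|_2+C\epsilon)\qquad\text{for }A\rho\le r\le1/(2L).\tag{B.1}$$
The constant $C$ in (B.1) does not depend on $\zeta$ or $L$.

*Localization.* Put $\gamma=1-2\epsilon_0$. Choose $L$ so that $|\Gamma_j|_1\ge1-\gamma/4$. Choose $\zeta$ so that the right side of (B.1) is at most $\gamma/4$, and take $r=A\rho$. Integrating $D_j$ over $B$ gives
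$$\gamma/4\ge(1-\epsilon)(|\Gamma_j|_1-|\tilde\Gamma_j|_1)-\epsilon.$$
It follows that $|\tilde\Gamma_j|_1\ge\gamma/2$.

At some time in $[r^2,2r^2]$, the source $\tilde\Gamma_j$ therefore has mass at least $\gamma/2$ in $[-Lr,Lr]$. At that time its variance is positive and at most $Cr^2$, and its center is within $Cr$ of zero. Thus
$$|a|\le C\rho,\qquad |b|\le C\rho^2.\tag{B.2}$$

*Refinement.* Now take $L=1$. Whenever $|a|\le r$ and $|b|\le r^2/2$,
$$|g_j|_1\asymp|g_j|_2\asymp|a|/r+|b|/r^2,\tag{B.3}$$
with absolute constants. To see this, rescale to $r=1$. On this compact parameter set, $g_j$ is smooth in $(a,b)$ and vanishes on $B$ only at $(0,0)$. Its two parameter derivatives there are linearly independent.

Choose $\zeta$ so that (B.3) implies $\zeta|g_j|_2\le|g_j|_1/4$. Then take $r=C\rho$, with $C$ large enough that (B.1) applies and (B.2) ensures the hypotheses of (B.3). We obtain
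$$\tfrac12|g_j|_1-2\epsilon\le|D_j|_1\le\tfrac14|g_j|_1+C\epsilon.$$
Hence $|a|/r+|b|/r^2\le C\epsilon$, which is the assertion. ■
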